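# What Optimal Stopping Reveals about Uncertainty in Drift and Jump Intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who is ambiguous about drift and jump intensity has a penalty function for every instant, even if he can exercise at finitely many dates only. We determine exactly how much of this function his exercise decisions reveal. The state is an arithmetic or geometric jump-diffusion with constant coefficients, a volatility matrix of full column rank, and finitely many distinct non-zero jump vectors. The penalty function is deterministic, convex, finite only within a compact set, and measurable in time. We prove that two decision-makers who leave the same reference model unpenalized exercise alike in all stopping problems if and only if their penalty functions differ by a shift of the drift that integrates to zero over each exercise period. Thus claims on a single asset at a single date separate drift ambiguity from intensity ambiguity, and determine the time profile of both up to that shift. We also settle the case of different reference models. The proof shows that large, rapidly oscillating bets on the terminal state switch off ambiguity after any prescribed time, while leaving earlier ambiguity intact.

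**Keywords:** Optimal stopping; Model uncertainty; Identification; Convex risk measures; BSDEs with jumps; Converse comparison; Inverse problems; Dither.

**AMS Subject Classification:** 60G40, 60H30, 35R30, 91B06.

# 1 Introduction

Investment, entry and exercise decisions are often taken without a trusted probabilistic model. The standard descriptions of such ambiguity are the multiple priors of Gilboa and Schmeidler [11] and the variational preferences of Maccheroni, Marinacci and Rustichini [16]. Their consequences for optimal stopping were developed by Riedel [20] and Krätschmer and Schoenmakers [14], among others. In continuous time, time-consistency leads to evaluations of the form

$$U_0(H)=\inf_{Q}\mathrm E_Q\Big[H+\int_0^T r(s,q_s,v_s)\,ds\Big],\tag{1.1}$$

where the model $Q$ adds $q$ to the Brownian drift and $v$ to the jump intensity; see Delbaen, Peng and Rosazza Gianin [7] and Tang and Wei [22].

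Krätschmer, Ladkau, Laeven, Schoenmakers and Stadje [13] develop a numerical method for optimal stopping under (1.1), with a deterministic penalty function $r$. Their problem has two time scales. The function $r$ is specified at every instant, whereas the reward depends on the state at the exercise dates only. Moreover, in their jump-diffusion examples one asset carries both kinds of ambiguity. This suggests a question that, to our knowledge, has not been asked. *Which penalty functions lead to the same exercise decisions?* In particular, can these decisions tell when, between two exercise dates, the ambiguity occurs, and whether it concerns the drift or the jumps?

There are reasons to expect a negative answer. Without ambiguity, a deterministic drift and intensity enter only through their integrals over the exercise periods. Without noise, the reachable positions form the integral of the sets of admissible drifts, which does not remember their order. In the arithmetic model, a linear claim on one asset sees the conjugate of $r$ only along one line, and only after integration over time.

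Existing identification results use other data. The evaluation (1.1) solves a backward stochastic differential equation (BSDE), whose driver is the concave conjugate of $r$. Chen [5] showed that the values of all path-dependent claims determine the driver. Briand, Coquet, Hu, Mémin and Peng [3] recover it from maturities that shrink to zero and obtain a converse comparison theorem; see De Scheemaekere [8] for jumps. Peng [18, Example 3.11] recovers a time-independent Brownian driver from claims that are linear in the Brownian motion. Recently, Park, Criens and Park [17] recovered the uncertainty structure behind a sublinear valuation rule from its generator, and hence from all short maturities. They allow for state dependence, which we do not. Data at a single time are used by Caro and Ruiz [4] for the linear Schrödinger equation, and by Liu, Mou and Zhang [15], who linearize mean field games with analytic costs. The drivers of multiple priors models are not even differentiable.

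Our main contribution, Theorem 3, is a complete answer for constant-coefficient dynamics and penalty functions with bounded domain, provided that the path of the state reveals the Brownian motion and the Poisson processes. If the reference model is unpenalized, the only invisible change of $r$ is a shift of the drift with zero integral over each exercise period. The corresponding shift of the intensity is always visible. One exercise period suffices, so the theorem also determines a concave Lipschitz driver, up to this shift, from European claims at one fixed maturity. No regularity in time is required.

The main step is to localize in time with claims that all mature at $T$. We add to the reward the bet $\exp(\omega^2(T-t_*)/2)\cos(\omega x)$, with $\omega$ large. Under diffusion, its oscillation is enormous after time $t_*$ and negligible before. The worst-case model is therefore dictated by the bet after $t_*$, and by the original reward before $t_*$. Finitely many such bets make the evaluation linear after $t_*$. The smoothing of a nonlinearity by a fast oscillation is known in control engineering as dither (Zames and Shneydor [23]). We control the shape and the lifetime of the oscillation by the Dirichlet quotient of Bardos and Tartar [2], combined with a spectral gap argument of the kind used by Foias, Sell and Temam [10]. The use of a decaying dither to cut an evaluation at a chosen time appears to be new.

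We deduce that a multiple priors model is determined, up to the drift shift, by its set of terminal laws. We also show that the analogous statement for inequalities is false: exercising earlier in all problems with simple rewards does not imply a smaller driver.

The paper proceeds as follows. Section 2 describes the problem and Section 3 states the results. Section 4 outlines the method, and Section 5 gives its steps. Examples are in Section 6, and Section 7 concludes. All proofs are collected in the Appendix.

# 2 Problem Description

## 2.1 Setting, Rewards and Preferences

Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be an independent vector of $k\ge0$ independent Poisson processes with intensities $\lambda_P\in(0,\infty)^k$. We use their augmented filtration and write $\tilde N_t=N_t-\lambda_Pt$ and $m=d+k$. The state $X$ takes values in $\mathbb R^n$, starts at a fixed point, and satisfies

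$$dX_t=\mu\,dt+\sigma\,dW_t+J\,d\tilde N_t\qquad\text{or}\qquad \frac{dX^i_t}{X^i_{t-}}=\mu^i dt+\sigma^i dW_t+J^i d\tilde N_t,\quad i\le n.\tag{2.1}$$

The coefficients are constant. In the second case, $X_0$ is positive and the entries of $J$ exceed $-1$.

The exercise dates are $0=t_0<\dots<t_L=T$, with $L\ge1$. As in [13], exercising at $t_j$ yields

$$H_{t_j}=\Pi(t_j,X_{t_j})+\sum_{l>j}h(t_l,X_{t_l}),\tag{2.2}$$

where all terms are square-integrable. The reward is *simple* if $h=0$.

Fix a compact convex set $\mathcal C\subset\mathbb R^d\times\prod_{l}(-\lambda_P^l,\infty)$. A predictable $\mathcal C$-valued process $\theta=(q,v)$ defines a model $Q^\theta\sim P$, under which $W-\int q\,ds$ is a Brownian motion and $N$ has intensity $\lambda_P+v$. Given a penalty function $r$, put

$$U_t(H)=\operatorname*{ess\,inf}_{\theta}\mathrm E_{Q^\theta}\Big[H+\int_t^T r(s,\theta_s)\,ds\,\Big|\,\mathcal F_t\Big].\tag{2.3}$$

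The value of the stopping problem is $V_{t_j}=\operatorname{ess\,sup}_\tau U_{t_j}(H_\tau)$, where $\tau$ runs over stopping times with values in $\{t_j,\dots,t_L\}$.

## 2.2 Assumptions and Dynamic Programming

We assume throughout:

(A1) The function $r:[0,T]\times\mathbb R^m\to[0,\infty]$ is Borel. Each $r(t,\cdot)$ is convex and lower semi-continuous, with minimum zero.

(A2) Each $r(t,\cdot)$ is infinite outside $\mathcal C$.

(A3) We have $d\ge1$, the matrix $\sigma$ has rank $d$, and the columns of $J$ are non-zero and pairwise distinct.

We call $r$ *anchored* if $r(t,0,0)=0$ for all $t$. We call a time $t$ *ambiguous* if $r(t,\cdot)$ is finite at more than one point.

**Remark 1** *For anchored $r$, (A1)–(A2) correspond to assumptions (G1) and (G3) of [13]. We allow other $r$ so that decision-makers may disagree on the most plausible model. Assumption (A3) holds for one asset with non-zero volatility and any finite set of non-zero jump sizes. Section 6.3 shows that no part of it can be dropped.*

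For $p=(z,\tilde z)\in\mathbb R^d\times\mathbb R^k$, define the driver

$$g(t,p)=\min_{\theta}\{p\cdot\theta+r(t,\theta)\}.\tag{2.4}$$

It is concave and uniformly Lipschitz in $p$, with $g(t,0)=0$. It determines $r$ by Fenchel duality, and it is linear in $p$ exactly when $t$ is not ambiguous.

We use two known facts. First, for $H\in L^2$, the process $U(H)$ is the first component of the unique square-integrable solution of

$$dY_t=-g(t,Z_t,\tilde Z_t)\,dt+Z_t\,dW_t+\tilde Z_t\,d\tilde N_t,\qquad Y_T=H.\tag{2.5}$$

See Quenez and Sulem [19], or [13, Lemma 20], whose proof does not use anchoring. In particular, $U$ is monotone, translation invariant, time-consistent and continuous in $L^2$. Second, by [14],

$$V_T=H_T,\qquad V_{t_j}=\max\{U_{t_j}(H_{t_j}),\,U_{t_j}(V_{t_{j+1}})\},\tag{2.6}$$

and $\tau^*=\min\{t_j:V_{t_j}=U_{t_j}(H_{t_j})\}$ is optimal. We call $\tau^*$ the decision-maker's *exercise rule*.

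**Examples 2** *A multiple priors model has $r(t,\cdot)=0$ on a compact convex set $\mathcal C_t$, and $r(t,\cdot)=\infty$ elsewhere. The ball scenarios of [13] are the case $\mathcal C_t=\{|q|\le\delta_1(t),\,|v|\le\delta_2(t)\}$, for which $g=-\delta_1(t)|z|-\delta_2(t)|\tilde z|$. Partially known means and good-deal bounds are also of this type whenever they satisfy (A2). The Kullback-Leibler divergence violates (A2) and is not covered.*

# 3 Identification Results

Consider two decision-makers with penalty functions $r_1$ and $r_2$.

**Theorem 3** *Under (A1)–(A3), the following statements are equivalent:*

*(i) The two exercise rules coincide a.s. for every bounded continuous simple reward.*

*(ii) The two values $V_0$ coincide for every bounded continuous simple reward.*

*(iii) The two value processes and the two exercise rules coincide a.s. for every reward (2.2).*

*(iv) There exist bounded measurable functions $b:[0,T]\to\mathbb R^d$ and $\ell:[0,T]\to\mathbb R^k$ such that*

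$$r_1(t,q,v)=r_2(t,q-b_t,v-\ell_t)\quad\text{for a.e. }t\text{ and all }(q,v),\tag{3.1}$$

$$\int_{t_j}^{t_{j+1}}b_s\,ds=0\quad\text{and}\quad\int_{t_j}^{t_{j+1}}\ell_s\,ds=0\quad\text{for all }j,\tag{3.2}$$

$$\int_0^t\ell_s\,ds=0\quad\text{for a.e. ambiguous }t.\tag{3.3}$$

By (3.1), the two decision-makers have the same ambiguous times, up to a null set. Condition (3.3) is where drift and intensity differ. Drift can be moved freely within an exercise period, but intensity cannot be moved across ambiguous times.

**Corollary 4** *Suppose in addition that $r_1,r_2$ are anchored, or that a.e. time is ambiguous for $r_2$. Then (i)–(iii) hold if and only if (3.1)–(3.2) hold with $\ell=0$. If, moreover, both penalty functions are even in $q$, or both are independent of time, then (i)–(iii) hold if and only if $r_1(t,\cdot)=r_2(t,\cdot)$ for a.e. $t$.*

The case $L=1$ gives a statement that does not mention stopping.

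**Corollary 5** *Under (A1)–(A3), consider two multiple priors models whose sets $\mathcal C^1_t,\mathcal C^2_t$ contain the origin. Let $\mathcal M_i$ be the set of laws of $X_T$ under the models $Q^\theta$ with $\theta_t\in\mathcal C^i_t$. The weakly closed convex hulls of $\mathcal M_1$ and $\mathcal M_2$ coincide if and only if $\mathcal C^1_t=\mathcal C^2_t+(b_t,0)$ for a.e. $t$, for some bounded $b$ with $\int_0^Tb_s\,ds=0$.*

Identification is also stable, in a qualitative sense.

**Corollary 6** *Let $r$ and $r_\nu$, $\nu\in\mathbb N$, satisfy (A1)–(A2) with a common $\mathcal C$, and assume (A3). Let all of them be anchored and even in $q$. If $U^\nu_0(\varphi(X_T))\to U_0(\varphi(X_T))$ for every bounded continuous $\varphi$, then*
$$\int_0^tg_\nu(s,p)\,ds\to\int_0^tg(s,p)\,ds\qquad\text{for all }t\text{ and }p.$$

In view of the converse comparison theorem, one might expect a version of Theorem 3 for inequalities. This fails, because late ambiguity lowers values more than early ambiguity does.

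**Proposition 7** *Under (A1)–(A3), let $r$ be anchored, independent of time, and finite at more than one point. Let $r_{\rm early}$ equal $r$ on the first half of each exercise period and admit only $\theta=0$ on the second half. Define $r_{\rm late}$ with the halves interchanged. Then $V^{\rm late}\le V^{\rm early}$ and $\tau^*_{\rm late}\le\tau^*_{\rm early}$ for every simple reward, and the exercise rules differ for some simple reward. Yet neither driver dominates the other, even after adding a function linear in $p$.*

# 4 The Method: General Outline

The substance of Theorem 3 is the necessity of (iv). Exercise decisions reveal the map $\Phi_{0,T}$ that takes the terminal condition of a nonlocal parabolic equation to its solution at time zero. We recover the equation from this map in three steps.

Step (1.) Add a dither to the terminal condition. In the limit, the driver is unchanged before a chosen time $t_*$ and becomes affine in a new direction after $t_*$.

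Step (2.) Repeat this at most $m$ times, until the driver is linear after $t_*$. This reveals $\Phi_{0,t_*}$, up to composition with a linear operator that shifts drift and intensity.

Step (3.) Differentiate in $t_*$. An intensity shift is a nonlocal operator of infinite range, and we show that this is incompatible with a nonlinear driver.

# 5 Method: Step-Wise Description

## Preliminaries

In the geometric case we pass to $\log X$. It has arithmetic dynamics, and its jump vectors again satisfy (A3).

The left inverses $R$ of $\sigma$ form an affine space. For $y\ne0$, those with $Ry=0$ form a proper, possibly empty, affine subspace. Hence we can choose $R$ such that the images $\bar J_1,\dots,\bar J_k\in\mathbb R^d$ of the jump vectors are non-zero and distinct. The process

$$\bar X_t=W_t+\sum_l\bar J_lN^l_t\tag{5.1}$$

differs from $RX_t$ by a deterministic function of time.

For $\varphi:\mathbb R^d\to\mathbb R$ and $\xi\in\mathbb R^d$, put

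$$D\varphi=\big(\nabla\varphi,\ (\varphi(\cdot+\bar J_l)-\varphi)_{l\le k}\big),\qquad\chi(\xi)=\big(\mathrm i\xi,\ (\mathrm e^{\mathrm i\xi\cdot\bar J_l}-1)_{l\le k}\big).\tag{5.2}$$

Thus $\chi$ is the symbol of $D$. Its $m$ components are linearly independent on every ball, and $D\varphi(0)$ takes every value in $\mathbb R^m$ as $\varphi$ ranges over $C_c^\infty$.

For $a\in\mathbb R^m$, let $\mathrm e^{a\cdot D}$ be the Fourier multiplier with symbol $\mathrm e^{a\cdot\chi}$. It is a convolution with a finite signed measure. On each Sobolev space $H^s=H^s(\mathbb R^d)$, both it and its inverse are bounded, uniformly for bounded $a$.

Fix $K>0$. Let $\mathcal G$ be the class of measurable functions $G(t,p)$ that are concave and $K$-Lipschitz in $p$, with $G(t,0)=0$. Write $G_\nu\rightharpoonup G$ if $G_\nu(\cdot,p)\to G(\cdot,p)$ weak* in $L^\infty(0,T)$ for every $p$. A diagonal argument over rational $p$ shows that $\mathcal G$ is sequentially compact for this convergence.

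Let $\mathsf P_t=\mathrm e^{t\Delta/2}$. For $G\in\mathcal G$, define $\Phi^G_{s,t}\varphi=u(s)$, where $u$ solves $\partial_su+\frac12\Delta u+G(s,Du)=0$ with $u(t)=\varphi$, in the mild sense:

$$u(s)=\mathsf P_{t-s}\varphi+\int_s^t\mathsf P_{\tau-s}\,G(\tau,Du(\tau))\,d\tau.\tag{5.3}$$

Let $\mathcal B$ be the space of functions that are bounded and uniformly continuous together with their gradient. The norm of $D\mathsf P_t$ on $L^\infty$ and on $L^2$ is at most $Ct^{-1/2}$ for $t\le T$. Picard iteration therefore gives a unique solution, continuous in time, in $\mathcal B$ and in $H^1$, and the two notions agree on the intersection. On either space, the maps $\Phi^G_{s,t}$ are uniformly Lipschitz, fix zero, commute with translations, and satisfy $\Phi^G_{s,t}\Phi^G_{t,t'}=\Phi^G_{s,t'}$.

For $K$ large enough, $G(t,p)=g(t,p)+\tilde z\cdot\lambda_P$ belongs to $\mathcal G$, and

$$U_s(\varphi(\bar X_t))=(\Phi^G_{s,t}\varphi)(\bar X_s),\qquad\varphi\in\mathcal B.\tag{5.4}$$

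We need two lemmas. The first is an averaging principle of a standard kind. The second is the Dirichlet quotient estimate of [2].

**Lemma 8** *Let $F_\nu(t,x,p)$ be measurable, $K$-Lipschitz in $p$, and zero at $p=0$. Suppose that $F_\nu(\cdot,\cdot,p)\to G(\cdot,p)$ weak\* in $L^\infty((0,T)\times\mathbb R^d)$ for every $p$, where $G\in\mathcal G$. Let $w_\nu\in C([0,T];\mathcal B)$ solve (5.3) with $F_\nu$ in place of $G$ and with $w_\nu(T)=\varphi$. Then $w_\nu(0)\to\Phi^G_{0,T}\varphi$ pointwise.*

**Lemma 9** *Let $\mathcal A\ge c>0$ be self-adjoint on a real Hilbert space $\mathcal H$. Let $w\in H^1(0,S;\mathcal H)\cap L^2(0,S;\operatorname{dom}\mathcal A)$ satisfy $w(0)\neq0$ and $\|w'+\mathcal Aw\|\le M\|\mathcal A^{1/2}w\|$. Then $w$ does not vanish on $[0,S]$, and $\rho=\|\mathcal A^{1/2}w\|^2/\|w\|^2$ satisfies, a.e.,*

$$\rho'\le-\frac{\|(\mathcal A-\rho)w\|^2}{\|w\|^2}+M^2\rho,\qquad\big|(\log\|w\|)'+\rho\big|\le M\sqrt\rho.\tag{5.5}$$

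*In particular, $\Phi^G_{s,t}$ is injective on $H^1$.*

## 5.1 Step (1.): Dither

For a concave function $f:\mathbb R^m\to\mathbb R$ with $f(0)=0$, let

$$\operatorname{Lin}f=\{e:\ f(se)+f(-se)=0\text{ for all }s\in\mathbb R\}.$$

This is a subspace, and $f(p+e)=f(p)+f(e)$ for all $p\in\mathbb R^m$ and $e\in\operatorname{Lin}f$ (Rockafellar [21, Theorem 8.8]).

**Proposition 10** *Fix $t_*\in(0,T)$ and a proper subspace $\mathcal V\subset\mathbb R^m$. There exist a subspace $\mathcal V'\supsetneq\mathcal V$ and frequencies $\xi_\nu$, with $\omega_\nu=|\xi_\nu|\to\infty$, such that the functions*

$$\psi_\nu(x)=\exp\big(\tfrac12\omega_\nu^2(T-t_*)\big)\cos(\xi_\nu\cdot x)\tag{5.6}$$

*have the following property. Let $G\in\mathcal G$ satisfy $\mathcal V\subset\operatorname{Lin}G(t,\cdot)$ for a.e. $t>t_*$. Then every subsequence has a further subsequence along which, for some $\hat G\in\mathcal G$:*

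*(a) $\Phi^G_{0,T}(\psi_\nu+\varphi)-\Phi^G_{0,T}\psi_\nu\to\Phi^{\hat G}_{0,T}\varphi$ pointwise, for every $\varphi\in\mathcal B$;*

*(b) $\hat G(t,\cdot)=G(t,\cdot)$ for a.e. $t<t_*$;*

*(c) $\mathcal V'\subset\operatorname{Lin}\hat G(t,\cdot)$ for a.e. $t>t_*$.*

The dithers do not depend on $G$, so they can be offered to both decision-makers.

## 5.2 Step (2.): Cutting the Evaluation at an Intermediate Time

Let $G_1,G_2\in\mathcal G$, and write $\Phi^i=\Phi^{G_i}$.

**Proposition 11** *Suppose that $\Phi^1_{0,T}=\Phi^2_{0,T}$ on $\mathcal B$. Then for each $t\in[0,T]$ there is $a(t)\in\mathbb R^m$, with $|a(t)|\le2KT$ and $a(0)=a(T)=0$, such that*

$$\Phi^1_{0,t}=\Phi^2_{0,t}\circ\mathrm e^{a(t)\cdot D}\quad\text{on }H^1.\tag{5.7}$$

## 5.3 Step (3.): Recovering the Driver

Write $a(t)=(B(t),\Lambda(t))\in\mathbb R^d\times\mathbb R^k$.

**Theorem 12** *Let $G_1,G_2\in\mathcal G$ satisfy $\Phi^1_{0,T}=\Phi^2_{0,T}$ on $\mathcal B$. Then the function $a$ in Proposition 11 is Lipschitz, and for a.e. $t$,*

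$$G_1(t,p)=G_2(t,p)+a'(t)\cdot p\qquad\text{for all }p.\tag{5.8}$$

*Furthermore, $G_2(t,\cdot)$ is linear for a.e. $t$ with $\Lambda(t)\ne0$.*

# 6 Examples

## 6.1 Ball Scenarios with One Asset

Let $n=d=k=1$ and $g=-\delta_1(t)|z|-\delta_2(t)|\tilde z|$. By Corollary 4, the values of claims on $X_T$ determine both $\delta_1$ and $\delta_2$ almost everywhere.

Here the dithers are explicit. Define $\psi_\nu$ by (5.6) with frequency $2\pi\nu/\bar J_1$, and $\tilde\psi_{\nu'}$ with frequency $(2\nu'+1)\pi/\bar J_1$. The first is insensitive to jumps and removes $\delta_1$ after $t_*$. The second changes sign at each jump and then removes $\delta_2$. For $\varphi\in\mathcal B$, and with all functions evaluated at $\bar X_T$,

$$\lim_{\nu'\to\infty}\lim_{\nu\to\infty}\big[U_0(\psi_\nu+\tilde\psi_{\nu'}+\varphi)-U_0(\psi_\nu+\tilde\psi_{\nu'})\big]=U_0\big(\mathrm E_P[\varphi\mid\mathcal F_{t_*}]\big).\tag{6.1}$$

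The right-hand side is the value of a path-dependent claim, while the left-hand side involves European claims only.

## 6.2 Moving the Drift and Moving the Intensity

Take $L=1$ and $d=k=1$. The first decision-maker uses $\mathcal C_t=[-\delta,\delta]^2$ at all times, where $0<2\delta<\lambda_P$. The second uses the drift interval $[0,2\delta]$ until $T/2$ and $[-2\delta,0]$ afterwards, with the same intensity interval as the first. By Theorem 3, no stopping problem distinguishes them. If the second decision-maker instead moves the intensity interval in this way, some stopping problem does distinguish them.

## 6.3 Necessity of (A3)

Suppose that $\sigma e=0$ for some $e\ne0$. Then ambiguity about the drift in direction $e$ leaves the law of $X$ unchanged. The same holds for the intensity of a zero column of $J$, and for transfers of intensity between equal columns. In each case, an ambiguous decision-maker exercises like one without ambiguity.

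Finally, let $d=0$, $k=L=1$ and $\lambda_P=3/2$. Let the plausible intensities at time $t$ be $c(t)[1,3]$. Continuation values, as functions of the jump count $x$, solve

$$\partial_tu(t,x)+c(t)\min_{\lambda\in[1,3]}\lambda\,\big(u(t,x+1)-u(t,x)\big)=0.$$

Thus $u(0,\cdot)$ depends on $c$ only through its integral. The choice $c\equiv1$ cannot be distinguished from $c=3/2$ on the first half of the period and $c=1/2$ on the second. Both models are anchored, and they violate (3.1). So the Brownian motion is needed to identify the timing of jump ambiguity.

# 7 Conclusion

Under (A1)–(A3), we have characterized the penalty functions that generate the same exercise decisions. For anchored penalty functions, everything is revealed except a drift shift with zero integral over each exercise period. Our argument uses bets that are exponentially large in the squared frequency, and Corollary 6 comes without a rate. Quantitative stability, state-dependent coefficients or penalties, and penalties with unbounded domain remain open.

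# A Appendix: Proofs

**Proof of Eqn. (5.4):** Let $u$ solve (5.3), and mollify it in space. The result is smooth in space and Lipschitz in time, and it solves the heat equation with the mollified source. Apply Itô's formula along $\bar X$. The functions $u$, $Du$ and $G(s,Du)$ are bounded and uniformly continuous in space, so the mollification can be removed. It follows that $Y_s=u(s,\bar X_s)$ and $(Z_s,\tilde Z_s)=Du(s,\bar X_{s-})$ solve (2.5) on $[0,t]$. ∎

**Proof of Lemma 8:** Let $w(t)=\Phi^G_{t,T}\varphi$. The Lipschitz bound on $F_\nu$ and Gronwall's inequality with kernel $t^{-1/2}$ (Henry [12, Section 7.1]) bound $Dw_\nu$ uniformly. Write

$$w_\nu(t)-w(t)=I_\nu(t)+\int_t^T\mathsf P_{s-t}\big[F_\nu(s,\cdot,Dw_\nu)-F_\nu(s,\cdot,Dw)\big]ds,\tag{A.1}$$

where

$$I_\nu(t)=\int_t^T\mathsf P_{s-t}\big[F_\nu(s,\cdot,Dw)-G(s,Dw)\big]ds.$$

The last bracket tends to zero weak*, as one sees by approximating $Dw$ uniformly by simple functions. The heat kernel $\mathsf p$ and $D\mathsf p$ are integrable on $(0,T)\times\mathbb R^d$. Hence $I_\nu\to0$ and $DI_\nu\to0$ pointwise.

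Put $\eta=\limsup_\nu|Dw_\nu-Dw|$, which is bounded. Applying $D$ to (A.1) and using Fatou's lemma gives

$$\eta(t,x)\le K\int_t^T\!\!\int|D\mathsf p_{s-t}(x-y)|\,\eta(s,y)\,dy\,ds.$$

Since $\|D\mathsf p_s\|_{L^1}\le Cs^{-1/2}$, the supremum of $\mathrm e^{-\beta(T-t)}\eta(t,x)$ is at most $C'\beta^{-1/2}$ times itself. Taking $\beta$ large yields $\eta=0$. The claim follows from (A.1) by dominated convergence. ∎

**Proof of Lemma 9:** Put $f=w'+\mathcal Aw$. As long as $w\ne0$, the function $\rho$ is absolutely continuous, and $\langle(\mathcal A-\rho)w,w\rangle=0$. Therefore

$$\|w\|^2\rho'=2\langle(\mathcal A-\rho)w,w'\rangle=-2\|(\mathcal A-\rho)w\|^2+2\langle(\mathcal A-\rho)w,f\rangle\le-\|(\mathcal A-\rho)w\|^2+\|f\|^2.$$

Also, $(\log\|w\|)'=-\rho+\langle f,w\rangle/\|w\|^2$. This proves (5.5) up to the first zero of $w$. But (5.5) bounds $\rho$ from above and then $\log\|w\|$ from below, so there is no zero.

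For injectivity, take $\mathcal A=1-\frac12\Delta$ on $L^2(\mathbb R^d)$, and let $w$ be the difference of two solutions of (5.3), in reversed time. Its initial value is in $H^1$ and its source is square-integrable. The required regularity thus follows from maximal $L^2$-regularity for the heat equation. The bound on $f$ follows from the Lipschitz property of $G$. ∎

**Proof of Proposition 10:** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Write $\langle\cdot\rangle$ for the mean over $\mathbb T$, and $\|\cdot\|$ for the corresponding $L^2$-norm. We identify a periodic function of $y=\xi_\nu\cdot x$ with a function on $\mathbb T$.

*Choice of frequencies.* Let $\mathrm{pr}$ be the orthogonal projection onto $\mathcal V^\perp$, extended to $\mathbb C^m$. We choose $\xi_\nu$, numbers $\kappa_\nu\ge1$, and $c\in\mathbb C^m\setminus\{0\}$ such that

$$\kappa_\nu^{-1}\,\mathrm{pr}\,\chi(\xi_\nu)\to c,\qquad\big\|\mathrm{pr}\,D[f(\xi_\nu\cdot x)]\big\|\le C\kappa_\nu\|f\|_{H^1(\mathbb T)}\quad\text{for all }f.\tag{A.2}$$

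If $\mathrm{pr}(\eta,0)\ne0$ for some unit vector $\eta\in\mathbb R^d$, take $\xi_\nu=\nu\eta$, $\kappa_\nu=\nu$ and $c=\mathrm i\,\mathrm{pr}(\eta,0)$.

Otherwise, $\mathrm{pr}\,D$ contains no derivatives and $\mathrm{pr}\,\chi$ is a trigonometric polynomial. It is non-zero, because $\mathrm{pr}\ne0$ and the components of $\chi$ are independent. Being almost periodic, it is bounded and does not vanish at infinity. So (A.2) holds with $\kappa_\nu=1$ along a suitable sequence.

Put $\gamma(y)=\operatorname{Re}(\mathrm e^{\mathrm iy}c)$. Let $\mathcal E\subset\mathcal V^\perp$ be the span of $\operatorname{Re}c$ and $\operatorname{Im}c$. It has dimension one or two. Set $\mathcal V'=\mathcal V+\mathcal E$.

*Shape and lifetime of the dither.* Let $u_\nu(t)=\Phi^G_{t,T}\psi_\nu$. By uniqueness and translation invariance, it is a periodic function of $\xi_\nu\cdot x$. Write $\omega=\omega_\nu$, which we may assume large.

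We apply Lemma 9 to $w=u_\nu-\langle u_\nu\rangle$, in reversed time, with $\mathcal A=-\frac12\omega^2\partial_y^2$ on the mean-zero functions. The source is the mean-zero part of $G(t,Du_\nu)$, and

$$\|Du_\nu\|^2\le\omega^2\|\partial_yw\|^2+4k\|w\|^2\le2(1+4k)\|\mathcal A^{1/2}w\|^2.$$

So we may take $M^2=2K^2(1+4k)$, independently of $\nu$.

Let $\alpha_j$, $j\in\mathbb Z\setminus\{0\}$, be the fraction of $\|w\|^2$ carried by the $j$th Fourier mode, and put $\varrho=\sum j^2\alpha_j=2\rho/\omega^2$. Since $(j^2-1)(j^2-4)\ge0$ for all these $j$,

$$\sum_j(j^2-\varrho)^2\alpha_j\ge(\varrho-1)(4-\varrho).$$

The first inequality in (5.5) now gives

$$\varrho'\le-\tfrac12\omega^2(\varrho-1)(4-\varrho)+M^2\varrho.$$

The right-hand side is negative when $1+2M^2/\omega^2<\varrho\le2$. Initially $\varrho=1$, so $\varrho\le1+2M^2/\omega^2$ at all times. Consequently,

$$\sum_{|j|\ge2}j^2\alpha_j\le\tfrac43(\varrho-1)=O(\omega^{-2}).$$

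The second inequality in (5.5) gives $(\log\|w\|)'=-\frac12\omega^2+O(\omega)$. Returning to the original direction of time, we obtain

$$u_\nu(t,y)=\langle u_\nu(t)\rangle+A_\nu(t)\big[\cos(y+\vartheta_\nu(t))+\epsilon_\nu(t,y)\big],\tag{A.3}$$

where, uniformly in $t$,

$$\log A_\nu(t)=\tfrac12\omega_\nu^2(t-t_*)+O(\omega_\nu),\qquad\|\epsilon_\nu(t)\|_{H^1(\mathbb T)}=O(\omega_\nu^{-1}).\tag{A.4}$$

*Proof of (a) and (b).* The difference $\Phi^G_{t,T}(\psi_\nu+\varphi)-u_\nu(t)$ solves (5.3) with terminal value $\varphi$ and driver

$$F_\nu(t,x,p)=G(t,Du_\nu(t,x)+p)-G(t,Du_\nu(t,x)).$$

The means $\bar F_\nu(t,p)=\langle F_\nu(t,\cdot,p)\rangle$ belong to $\mathcal G$. Pass to a subsequence with $\bar F_\nu\rightharpoonup\hat G$.

For fixed $p$, the functions $F_\nu-\bar F_\nu$ are uniformly bounded. In the direction of $\xi_\nu$, they have mean zero and period $2\pi/\omega_\nu$. Hence they tend to zero weak*, and Lemma 8 gives (a).

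For $t<t_*$, (A.3)–(A.4) yield

$$|\bar F_\nu(t,p)-G(t,p)|\le2K\|Du_\nu(t)\|\le C\omega_\nu A_\nu(t)\to0.$$

This proves (b).

*Proof of (c).* Fix $t>t_*$ with $\mathcal V\subset\operatorname{Lin}G(t,\cdot)$, and omit $t$ from the notation. Put

$$\Gamma_e(p)=2G(p)-G(p+e)-G(p-e)\in[0,2K|e|].$$

Then $\Gamma_e(p)=\Gamma_e(\mathrm{pr}\,p)$, so

$$-\bar F_\nu(e)-\bar F_\nu(-e)=\langle\Gamma_e(\mathrm{pr}\,Du_\nu)\rangle.\tag{A.5}$$

For $e\in\mathcal V$ this is zero. We show that it tends to zero for $e\in\mathcal E$.

By (A.2)–(A.4), after a shift of $y$,

$$\mathrm{pr}\,Du_\nu=R_\nu(\gamma+\tilde\epsilon_\nu),\qquad R_\nu=\kappa_\nu A_\nu\to\infty,\qquad\|\tilde\epsilon_\nu\|\to0.$$

The function $s\mapsto\Gamma_{se}(p)$ is convex and vanishes at zero. Hence $\Gamma_e\le\Gamma_{se}/s$ for $s\ge1$. Fix $\beta>0$ and take $s=\beta R_\nu$. For large $\nu$,

$$\langle\Gamma_e(\mathrm{pr}\,Du_\nu)\rangle\le\frac{\langle\Gamma_{\beta R_\nu e}(R_\nu\gamma)\rangle}{\beta R_\nu}+\frac{4K}{\beta}\|\tilde\epsilon_\nu\|.$$

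By concavity, the limit $G_\infty(p)=\lim_{R\to\infty}G(Rp)/R$ exists. It is concave, positively homogeneous and $K$-Lipschitz. Therefore

$$\limsup_\nu\langle\Gamma_e(\mathrm{pr}\,Du_\nu)\rangle\le\Big\langle\frac{2G_\infty(\gamma)-G_\infty(\gamma+\beta e)-G_\infty(\gamma-\beta e)}{\beta}\Big\rangle.\tag{A.6}$$

The restriction of $G_\infty$ to $\mathcal E$ is differentiable outside a cone of measure zero in $\mathcal E$. If $\dim\mathcal E=2$, then $\gamma$ parametrizes an ellipse centered at the origin. If $\dim\mathcal E=1$, then $\gamma(y)\ne0$ for a.e. $y$. In both cases, the restriction is differentiable at $\gamma(y)$ for a.e. $y$. By bounded convergence, the right-hand side of (A.6) tends to zero as $\beta\downarrow0$.

We now pass to the weak* limit in (A.5), for $e$ in a countable dense subset of $\mathcal V\cup\mathcal E$. By continuity in $e$, for a.e. $t>t_*$ we have $\hat G(t,e)+\hat G(t,-e)=0$ on all of $\mathcal V\cup\mathcal E$. This proves (c). ∎

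**Proof of Proposition 11:** For $t=0$, take $a=0$. For $t=T$, take $a=0$ and use the density of $\mathcal B\cap H^1$ in $H^1$.

Let $t\in(0,T)$. Apply Proposition 10 with $t_*=t$ and $\mathcal V=\{0\}$ to both drivers, along a common subsequence. By (a), the new drivers again have equal maps $\Phi_{0,T}$ on $\mathcal B$. By (c), we can repeat the construction with $\mathcal V'$ in place of $\mathcal V$.

After at most $m$ repetitions, we reach two drivers with equal maps $\Phi_{0,T}$. By (b), they agree with $G_1$ and $G_2$ before $t$. After $t$, they have the form $c_i(s)\cdot p$ with $|c_i|\le K$. Put $\alpha_i=\int_t^Tc_i(s)\,ds$. Solving the linear equations by Fourier transform gives

$$\Phi^1_{0,t}\big(\mathrm e^{\alpha_1\cdot D}\mathsf P_{T-t}\varphi\big)=\Phi^2_{0,t}\big(\mathrm e^{\alpha_2\cdot D}\mathsf P_{T-t}\varphi\big),\qquad\varphi\in\mathcal B\cap H^1.$$

The operator $\mathrm e^{\alpha_1\cdot D}\mathsf P_{T-t}$ maps the real functions with Fourier transform in $C_c^\infty$ onto themselves. These functions are dense in $H^1$. Hence (5.7) holds with $a(t)=\alpha_2-\alpha_1$. ∎

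**Proof of Theorem 12:** Put $\Psi_t=\mathrm e^{a(t)\cdot D}$. For $s\le t$, (5.7) gives

$$\Phi^2_{0,s}\Psi_s\Phi^1_{s,t}=\Phi^1_{0,t}=\Phi^2_{0,s}\Phi^2_{s,t}\Psi_t.$$

By the injectivity in Lemma 9,

$$\Psi_s\Phi^1_{s,t}=\Phi^2_{s,t}\Psi_t\quad\text{on }H^1.\tag{A.7}$$

*Lipschitz continuity.* Equation (5.3) implies $\|\Phi^i_{s,t}\varphi-\varphi\|_{L^2}\le C(t-s)\|\varphi\|_{H^2}$. By (A.7),

$$(\Psi_s-\Psi_t)\varphi=\Psi_s(\varphi-\Phi^1_{s,t}\varphi)+(\Phi^2_{s,t}\Psi_t\varphi-\Psi_t\varphi).$$

So $\Psi_s-\Psi_t$ has norm at most $C(t-s)$ from $H^2$ to $L^2$. In terms of symbols,

$$\big|\mathrm e^{a(s)\cdot\chi(\xi)}-\mathrm e^{a(t)\cdot\chi(\xi)}\big|\le C(t-s)(1+|\xi|^2).$$

Restrict $\xi$ to a ball on which $4KT|\chi(\xi)|\le1$. Since $|\mathrm e^\zeta-1|\ge|\zeta|/4$ for complex $|\zeta|\le1$, we obtain $|(a(s)-a(t))\cdot\chi(\xi)|\le C'(t-s)$ on this ball. The components of $\chi$ are independent there, so $a$ is Lipschitz.

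*Differentiation.* Fix $t>0$ at which $a$ is differentiable, and which is a Lebesgue point of $G_1(\cdot,p)$ and $G_2(\cdot,p)$ for all rational $p$. By the Lipschitz bound, it is then a Lebesgue point for all $p$. Almost every $t$ qualifies.

For $\varphi\in H^2$, the solution of (5.3) is continuous in $H^1$. Dominated convergence then gives

$$\frac{\Phi^i_{s,t}\varphi-\varphi}{t-s}\to\tfrac12\Delta\varphi+G_i(t,D\varphi)\quad\text{in }L^2,\text{ as }s\uparrow t.$$

Apply (A.7) to $\varphi\in C_c^\infty$, subtract $\Psi_t\varphi$, divide by $t-s$, and let $s\uparrow t$. The Laplacians cancel, and we find

$$\Psi_t\big[G_1(t,D\varphi)\big]=G_2(t,D\Psi_t\varphi)+a'(t)\cdot D\Psi_t\varphi.\tag{A.8}$$

Both sides are continuous, so (A.8) holds at every point of $\mathbb R^d$.

If $\Lambda(t)=0$, then $\Psi_t$ is a translation. Since $D\varphi(0)$ is arbitrary, (5.8) follows.

*The case $\Lambda(t)\ne0$.* Put $\mathcal D\varphi=(D\Psi_t\varphi)(0)$. We claim that, for every $R>0$, the map $\mathcal D$ sends $C_c^\infty(\{|x|>R\})$ onto $\mathbb R^m$.

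Suppose not. Then, for some $c\in\mathbb R^m\setminus\{0\}$, the distribution $\varphi\mapsto c\cdot\mathcal D\varphi$ has compact support. Its Fourier transform is, up to reflection, $c\cdot\chi(\xi)\,\mathrm e^{a(t)\cdot\chi(\xi)}$. By the Paley-Wiener theorem, this entire function has exponential type.

Choose $\eta\in\mathbb R^d$ such that $c\cdot\chi(\eta)\ne0$ and the numbers $\eta\cdot\bar J_l$ are non-zero and distinct. A generic $\eta$ will do. The two functions

$$\zeta\mapsto c\cdot\chi(\zeta\eta)\qquad\text{and}\qquad\zeta\mapsto c\cdot\chi(\zeta\eta)\,\mathrm e^{a(t)\cdot\chi(\zeta\eta)}$$

are non-zero entire functions of order at most one, with the same zeros. By Hadamard's factorization theorem (Ahlfors [1, Chapter 5]), their quotient is the exponential of an affine function. Thus

$$a(t)\cdot\chi(\zeta\eta)=\mathrm i\zeta\,B(t)\cdot\eta+\sum_l\Lambda^l(t)\big(\mathrm e^{\mathrm i\zeta\eta\cdot\bar J_l}-1\big)$$

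is affine in $\zeta$. This forces $\Lambda(t)=0$, a contradiction. The claim is proved.

Given $p,\tilde p\in\mathbb R^m$, the claim provides $\varphi,\tilde\varphi\in C_c^\infty$ with $\mathcal D\varphi=p$ and $\mathcal D\tilde\varphi=\tilde p$, such that $D\varphi$ and $D\tilde\varphi$ have disjoint supports. Since $G_1(t,0)=0$,

$$G_1(t,D\varphi+D\tilde\varphi)=G_1(t,D\varphi)+G_1(t,D\tilde\varphi).$$

Evaluate (A.8) at the origin for $\varphi$, $\tilde\varphi$ and their sum. This gives $G_2(t,p+\tilde p)=G_2(t,p)+G_2(t,\tilde p)$, so $G_2(t,\cdot)$ is linear.

The right-hand side of (A.8) now equals $\Psi_t[G_2(t,D\varphi)+a'(t)\cdot D\varphi]$. Inverting $\Psi_t$ yields (5.8). ∎

**Proof of Theorem 3:** Clearly, (iii) implies (i) and (ii).

*Each of (i) and (ii) implies (iv).* Fix $j\ge1$, $\varphi\in\mathcal B$ and $c\in\mathbb R$. Consider the simple reward that pays $c$ at time zero, $\varphi(\bar X_{t_j})$ at $t_j$, and $-\|\varphi\|_\infty-1$ at all other dates. It is a bounded continuous function of the current state. By (2.6) and (5.4),

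$$V_0=\max\{c,\Phi_{0,t_j}\varphi(0)\},\qquad\tau^*=0\iff c\ge\Phi_{0,t_j}\varphi(0).$$

Vary $c$ and translate $\varphi$. Either hypothesis then gives $\Phi^1_{0,t_j}=\Phi^2_{0,t_j}$ on $\mathcal B$.

For $j=L$, Theorem 12 yields $g_1(t,p)=g_2(t,p)+a'(t)\cdot p$. By Fenchel duality, this is (3.1) with $(b,\ell)=a'$. The last assertion of Theorem 12 is (3.3). Applying the theorem with horizon $t_j$ gives $\int_0^{t_j}a'(s)\,ds=0$ for each $j$, which is (3.2).

*(iv) implies (iii).* Put $\Xi=(W,N)$. For bounded Lipschitz $f:\mathbb R^m\to\mathbb R$, define

$$S_{s,t}f(y)=U_s\big(f(y+\Xi_t-\Xi_s)\big).$$

This is deterministic, because $g$ is deterministic and $\Xi$ has independent increments. The operators $S_{s,t}$ are monotone, are non-expansive in the supremum norm, and commute with translations. They therefore preserve bounded Lipschitz functions.

By locality and continuity of $U_s$, any $\mathcal F_s$-measurable argument of the claim can be treated as a parameter. Hence $S_{s,t}S_{t,t'}=S_{s,t'}$. For the same reason, $U_{t_j}$ acts on bounded Lipschitz functions of $(\Xi_{t_0},\dots,\Xi_{t_L})$ by successive application of the operators $S_{t_l,t_{l+1}}$. By continuity in $L^2$, these operators determine $U_{t_j}$ on all square-integrable functions of this vector, and the result is again such a function. In view of (2.6), it suffices to show that they coincide for $g_1$ and $g_2$.

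First add $z\cdot b_t$ to $g_2$. Under the measure that makes $W-\int b\,ds$ a Brownian motion and preserves the law of $N$, the new BSDE is the old one. Thus $S_{s,t}f$ is replaced by

$$S_{s,t}\Big[f\Big(\cdot+\Big(\int_s^tb_\tau\,d\tau,\,0\Big)\Big)\Big].$$

By (3.2), this changes nothing over an exercise period. We may therefore assume $b=0$.

Next put $\Lambda(t)=\int_0^t\ell_s\,ds$. The set $\{\Lambda\ne0\}$ is a countable union of disjoint open intervals $I_1,I_2,\dots$. By (3.2), each lies within an exercise period. We have $\int_{I_\nu}\ell\,ds=0$, and $\ell=0$ a.e. outside these intervals.

On $I_\nu$, both drivers are a.e. linear, by (3.3). There the operators $S$ are expectations under deterministic drifts and intensities with equal integrals, so they coincide across $I_\nu$. Consequently, the driver

$$g_2+\tilde z\cdot\ell_t\,1_{I_1\cup\dots\cup I_\nu}(t)$$

has the same operators $S_{t_l,t_{l+1}}$ as $g_2$. These drivers converge to $g_1$. The standard $L^2$-stability of Lipschitz BSDEs [19] completes the proof. ∎

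**Proof of Corollary 4:** Assume (iv), and put $\Lambda(t)=\int_0^t\ell_s\,ds$. We have $\ell=0$ a.e. on $\{\Lambda=0\}$. By (3.3), a.e. point of $\{\Lambda\ne0\}$ is not ambiguous. If a.e. time is ambiguous, this set is null. If both penalty functions are anchored, both domains equal $\{0\}$ at these points, so again $\ell=0$ there.

If both functions are even in $q$, the projections of their domains onto $\mathbb R^d$ are bounded symmetric sets that differ by $b_t$. Hence $b_t=0$. If both are independent of time, $b$ is a.e. constant, and (3.2) gives $b=0$. The converse statements follow from Theorem 3. ∎

**Proof of Corollary 5:** By the Hahn-Banach theorem, the two hulls coincide if and only if $U_0^1(\varphi(X_T))=U_0^2(\varphi(X_T))$ for all bounded continuous $\varphi$. This is statement (ii) for $L=1$. Now apply Corollary 4. ∎

**Proof of Corollary 6:** Let $\hat G$ be any limit point of $(G_\nu)$ in $\mathcal G$, and put $\hat g=\hat G-\tilde z\cdot\lambda_P$. By Lemma 8 and (5.4), $\Phi^{\hat G}_{0,T}=\Phi^G_{0,T}$ on $\mathcal B$. Theorem 12 gives $\hat g=g+B'\cdot z+\Lambda'\cdot\tilde z$.

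Both $\hat g$ and $g$ are even in $z$ and non-positive, because these properties pass to weak* limits. Evenness gives $B'=0$. Almost everywhere on $\{\Lambda\ne0\}$, both drivers are linear and non-positive, hence zero, so $\Lambda'=0$ there. Also $\Lambda'=0$ a.e. on $\{\Lambda=0\}$. Thus $\hat G=G$, and compactness yields $G_\nu\rightharpoonup G$. ∎

**Proof of Proposition 7:** Fix an exercise period. Let $S$ be the operator from the proof of Theorem 3 over half of this period, with penalty function $r$. Let $Ef=\int f(\cdot+y)\,\mathsf m(dy)$ be the corresponding operator without ambiguity, where $\mathsf m$ is the law of the increment of $\Xi$.

By (2.3), $Sf(x)$ is an infimum of affine functionals of $f(x+\cdot)$. An infimum of integrals dominates the integral of the infima, so $S(Ef)\ge E(Sf)$. The left-hand side is the early evaluation over the period, and the right-hand side is the late one.

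Monotonicity, continuity in $L^2$ and (2.6) now give $V^{\rm late}\le V^{\rm early}$. For a simple reward we also have $\Pi\le V^{\rm late}$. Hence the late decision-maker stops wherever the early one does. Since (3.1) fails, Theorem 3 shows that the exercise rules differ for some reward.

Finally, each driver is zero on a set of times where the other is the nonlinear concave function $g$. An inequality $0\le g(p)+\beta\cdot p$ for all $p$ would force the concave function on the right to be constant, and so $g$ would be linear. This excludes domination in either direction. ∎

**Proof of Eqn. (6.1):** Equations (A.3)–(A.4) and the proofs of (a) and (b) in Proposition 10 hold for any frequencies tending to infinity. It remains to compute $\bar F_\nu$ for $t>t_*$.

If $R_\nu\to\infty$ and $\|\epsilon_\nu\|\to0$, then for every $z\in\mathbb R$,

$$\big\langle|R_\nu(\cos+\epsilon_\nu)+z|-|R_\nu(\cos+\epsilon_\nu)|\big\rangle\to z\,\langle\operatorname{sgn}\cos\rangle=0.$$

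For the first dither, the jump component of $Du_\nu$ vanishes, and the gradient has the displayed form after a phase shift. The limiting driver after $t_*$ is therefore $-\delta_2(t)|\tilde z|+\lambda_P\tilde z$.

For the second dither, the jump component has the displayed form. The limiting driver after $t_*$ is then $\lambda_P\tilde z$, which generates the expectation under $P$.

Apply (a) for the first dither to $\tilde\psi_{\nu'}+\varphi$ and to $\tilde\psi_{\nu'}$, and subtract. Then apply (a) for the second dither. Together with (5.4), this gives (6.1). ∎
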